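# On the Smoothness Forced by the Convergence Order of Multi-Step Iterative Methods That Use No High Derivatives

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Multi-step methods reach a high order using only an operator and its first derivative, yet their order is proved under assumptions on higher derivatives. We prove three converse theorems that identify the smoothness which is really needed. Let $0<\alpha\le1$. On a real $C^1$ function $g$ with $g'\ne0$, the $k$-step method of Behl et al. has order $(k-1)(2+\alpha)$, locally uniformly in the right-hand side, if and only if $g$ is $C^2$ and $|g''|^{(k-2)/(k-1)}g''$ is locally $\alpha$-Hölder. In Banach spaces of dimension at least two, for an operator with an invertible Lipschitz derivative, the method has order $2k-2+\alpha$, uniformly under small quadratic perturbations, if and only if the operator is locally $C^{2,\alpha}$. Finally, take any scalar method of optimal order $2^{n-1}$ that uses $g(x)$, $g'(x)$ and $n-2$ nearby values of $g$. It keeps this order on a $C^1$ function with $g'\neq0$, uniformly under small polynomial perturbations, if and only if the function is locally $C^{n-1,1}$.

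*Key words and phrases.* high-order methods; converse theorems; order of convergence; Hölder regularity; Banach space.

## 1. INTRODUCTION

Let $B_0$ and $B$ be real Banach spaces, let $D\subset B_0$ be open and convex, and let $G:D\to B$ be continuously differentiable. We consider the equations

$$G(x)=G(a),\qquad a\in D, \tag{1}$$

which differ only in their right-hand sides. Newton's method solves them with order two when $G'$ is invertible and Lipschitz. Multi-step methods aim at a higher order for few additional evaluations.

Our starting point is the method of Behl *et al.* [3]. Let $k\ge3$ and $F=G-G(a)$. One step leads from $x$ to $\Phi(x,a)=z_k$, where

$$\begin{aligned} y&=x-F'(x)^{-1}F(x),\\ z_2&=x-2T^{-1}F(x),\\ z_{j+1}&=z_j-MF(z_j),\qquad j=2,\dots,k-1, \end{aligned}\tag{2}$$

and

$$T=F'(x)+F'(y),\qquad L=3F'(y)-F'(x),\qquad M=L^{-1}TF'(x)^{-1}.$$

For $k=3$ and one unknown, this is the method of Parhi and Gupta [12]. The order $3(k-1)$ was derived in [3] from Taylor expansions. Argyros *et al.* [2] objected that this derivation assumes seven derivatives while the method uses one. They proved convergence under continuity conditions on $G'$ alone, but their estimates do not recover the order. (The displayed definition of $L$ in [2] contains the second substep. The proofs there use the first, as we do.)

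This leaves open whether the high order can survive without the high derivatives. The motivating example of [2], which contains $t^7\log t$, does not test this, since it is analytic near its root. Other work weakens the sufficient conditions for a given order; see George *et al.* [8] and Jiao and Gao [10]. An example can show that such a condition is sharp for a class of functions. A converse theorem says more, namely that *every* function on which the order is attained is smooth. Converse theorems are classical for linear approximation processes [7], and Tsang [13] gave a converse result for quadrature. We know of none for multi-step root-finding methods. Their error is a product of factors that sample the function at different scales, at points depending on the function, and one small factor could conceal the roughness seen by the others.

We use two notions of order. Both are one-step estimates, and "order $p$" means order at least $p$. Let $U(x_0,r)$ denote an open ball. A method has **uniform order** $p$ for $G$ at $x_0$ if there are $C,r>0$ such that its step is defined and

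$$\|\Phi(x,a)-a\|\le C\|x-a\|^p\qquad\text{for all }x,a\in U(x_0,r). \tag{3}$$

It has **$N$-stable order** $p$ if (3) holds, with the same $C$ and $r$, for all operators $G+P$, where $P$ is a continuous polynomial of degree at most $N$ and of sufficiently small norm. The usual smoothness hypotheses give stable order, because adding a polynomial does not affect them.

The main results are the following, where $0<\alpha\le 1$.

- For a scalar $C^1$ function $g$ with $g'(x_0)\neq0$, method (2) has uniform order $(k-1)(2+\alpha)$ exactly when, near $x_0$, $g$ is $C^2$ and $|g''|^{(k-2)/(k-1)}g''$ is $\alpha$-Hölder (Theorem 1). Thus the order $3(k-1)$ forces $g''$ to exist and to be Hölder with the sharp exponent $(k-1)/(2k-3)$.
- If $\dim B_0\ge2$ and $G'$ is invertible and Lipschitz, method (2) has $2$-stable order $2k-2+\alpha$ exactly when $G$ is $C^{2,\alpha}$ near $x_0$ (Theorem 2). The perturbations cannot be omitted here, and the order $3(k-1)$ fails even for a quadratic system (Examples 3 and 4).
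- Every optimal scalar method using $g(x)$, $g'(x)$ and $n-2$ nearby values of $g$, whatever its formulas, has $n$-stable order $2^{n-1}$ on a $C^1$ function with $g'(x_0)\ne0$ exactly when $g$ is $C^{n-1,1}$ near $x_0$ (Theorem 3).

The proof of Theorem 1 borrows half-relaxed limits and touching test functions from the theory of viscosity solutions [6]. It also follows the improvement-of-flatness scheme of Imbert and Silvestre [9] for degenerate elliptic equations, where a similar sharp exponent occurs [1]. Theorem 3 uses perturbations that a method cannot detect, a device introduced to bound the order [4, 11, 14] and used recently in [5].

Section 2 contains the theorems and their proofs. Section 3 gives examples, and Section 4 concludes.

## 2. CONVERGENCE ANALYSIS

We write $s\lesssim t$ if $s\le Ct$ with a constant independent of the points and perturbations considered, and $s\asymp t$ if $s\lesssim t\lesssim s$.

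**2.1. Scalar.** Let $B_0=B=\mathbb R$ and write $g$ for $G$. Fix $0<\alpha\le1$ and set

$$\gamma=\frac{k-2}{k-1},\qquad V(s)=|s|^\gamma s,\qquad p=(k-1)(2+\alpha).$$

We shall use the elementary relation

$$|V(s)-V(s')|\asymp|s-s'|\,(|s|+|s'|)^\gamma. \tag{4}$$

Consider the conditions

- $(H_1)$ $g$ is $C^1$ near $x_0$ and $g'(x_0)\ne0$.
- $(H_2)$ Method (2) has uniform order $p$ for $g$ at $x_0$.
- $(H_3)$ On a neighborhood of $x_0$, $g$ is $C^2$ and $V(g'')$ is $\alpha$-Hölder.

Assume $(H_1)$ throughout this subsection. Changing the sign of $g$ if necessary, we work on a neighborhood of $x_0$ where $u=g'$ lies between two positive constants. The mean of a function $v$ between $s$ and $t$ is denoted by $\langle v\rangle_{s,t}$, with $\langle v\rangle_{s,s}=v(s)$.

It is convenient to take $x$ and the Newton point $y$ as the free variables, and to let them determine the root.

**Lemma 1.** *Let $u$ have oscillation at most $2\delta$ on an interval $I$, where $\delta$ is small. Let $x,y\in I$ and $h=x-y\neq0$, and suppose that $I$ contains all points within $\sqrt\delta\,|h|$ of $y$. Let $\ell$ be affine with $\ell(y)=u(y)$, put*

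$$A=\ell(x)-\ell(y),\qquad R=u(x)-\ell(x),\qquad m=\langle u-\ell\rangle_{y,x},$$

*and suppose that $A=O(\delta)$. Then $y$ is the Newton point of $x$ for exactly one root $a$. The points $a,z_2,\dots,z_k$ lie within $O(\delta|h|)$ of $y$, and*

$$|\Phi(x,a)-a|\asymp|h|\,\bigl|R-2m+O(\delta^2)\bigr|\prod_{j=2}^{k-1}|q_j|, \tag{5}$$

*where, with $\theta_2=\frac12$ and $\theta_j=1$ for $j\ge3$,*

$$q_j=R^2+A\bigl((1-\theta_j)R+2\theta_jm\bigr)+2u(y)\langle u-\ell\rangle_{a,z_j}+O(\delta^3). \tag{6}$$

*Proof.* Put $\Delta=u(x)-u(y)=A+R$ and $S=R-2m$. Both are $O(\delta)$. The root is determined by $g(a)=g(x)-u(x)h$, that is, by $g(y)-g(a)=h(\Delta+S)/2$. Hence it exists and

$$y-a=\frac{h(\Delta+S+O(\delta^2))}{2u(y)}.$$

From (2) we obtain the identities

$$y-z_2=\frac{h\Delta}{u(x)+u(y)},\qquad \frac1M=u(y)-\frac{\Delta^2}{u(x)+u(y)}. \tag{7}$$

The first gives $z_2-a=h(S+O(\delta^2))/(2u(y))$. Moreover,

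$$z_{j+1}-a=M\bigl(M^{-1}-\langle u\rangle_{a,z_j}\bigr)(z_j-a),$$

where $M\asymp1$ and the middle factor is $O(\delta)$. So $z_j-a=O(\delta^2|h|)$ for $j\ge3$, and the midpoint $c_j$ of $a$ and $z_j$ satisfies

$$y-c_j=\frac{h(\Delta+\theta_jS+O(\delta^2))}{2u(y)}.$$

Since $\langle u\rangle_{a,z_j}=u(y)-A(y-c_j)/h+\langle u-\ell\rangle_{a,z_j}$, we get

$$-2u(y)\bigl(M^{-1}-\langle u\rangle_{a,z_j}\bigr)=\Delta^2-A(\Delta+\theta_jS)+2u(y)\langle u-\ell\rangle_{a,z_j}+O(\delta^3).$$

The right-hand side is (6), and (5) follows. $\square$

The mean in (6) samples $u$ at a scale much smaller than $|h|$, where continuity gives no adequate bound. It has a one-sided bound, however, when the graph of $u$ is touched at $y$ from below or from above. This leads to the following limit problem.

Let $\kappa\in\mathbb R$ and $\nu\ge0$ satisfy $|\kappa|+\nu=1$. Let $w_-\le w_+$ be bounded functions on $(-1,1)$, lower and upper semicontinuous respectively. Let $w$ be measurable, with $w_-\le w\le w_+$ almost everywhere.

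An affine function $\ell$ *supports from below at $y$* if $\ell(y)=w_-(y)$ and $w_-(s)\ge\ell(s)-o(|s-y|)$ as $s\to y$. Support from above is defined symmetrically, using $w_+$. We call $\kappa+\nu\ell'$ the *total slope* of $\ell$. For $x\ne y$ and $\xi\in[w_-(x),w_+(x)]$ put

$$A=(\kappa+\nu\ell')(x-y),\qquad R=\xi-\ell(x),\qquad m=\langle w-\ell\rangle_{y,x},$$

$$\Theta_1=\nu R^2+2Am,\qquad \Theta_{1/2}=\nu R^2+A\left(\tfrac12R+m\right).$$

**Lemma 2.** *Suppose that, for all such $y,\ell,x,\xi$ with $R\ne2m$,*

(i) $\min(\Theta_1,\Theta_{1/2})\le0$ *if $\ell$ supports from below at $y$;*

(ii) $\max(\Theta_1,\Theta_{1/2})\ge0$ *if $\ell$ supports from above at $y$.*

*Then $w_-=w_+$, and this function is affine.*

*Proof.* The hypotheses are invariant under the reflection $s\mapsto-s$, $\kappa\mapsto-\kappa$. We use the following observation repeatedly.

$(*)$ If $R=2m$ for all $x$ in an open interval adjacent to $y$ and all admissible $\xi$, then on that interval $w_-=w_+$ is an affine function whose value at $y$ is $\ell(y)$.

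Indeed, $\xi$ is then unique, and $W(x)=\int_y^x(w-\ell)$ satisfies $W'=2W/(x-y)$ almost everywhere. So $W=c(x-y)^2$ and $R=2c(x-y)$.

*Step 1. If $\nu>0$, there is no point $c$ such that $w_-=w_+$ is affine on each side near $c$, the two lines meet at $c$, and their total slopes satisfy $s_1\ne s_2$ and $s_1s_2\le0$.*

Suppose there is, and label the sides so that $s_2\neq0$. Let $\ell$ be the line of total slope $s_1$, take $y$ on its side, and fix $x$ on the other side. Then

$$\nu R=(s_2-s_1)(x-c),\qquad 2m=R\,\frac{x-c}{x-y}\ne R.$$

As $y\to c$, both $\Theta_1$ and $\Theta_{1/2}$ tend to $s_2(s_2-s_1)(x-c)^2/\nu>0$. This contradicts (i).

*Step 2. The function $w_-$ is concave.*

Otherwise $w_-$ dips below one of its chords, and hence below a strictly convex parabola through the ends of that chord. Minimizing the difference gives a point $y$ and a line $\ell$ with $\ell(y)=w_-(y)$ and $w_->\ell$ on a punctured neighborhood of $y$. After a reflection, the total slope of $\ell$ is nonnegative.

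For $x>y$ close to $y$ we have $R>0$, $m>0$ and $A\ge0$, with $A>0$ if $\nu=0$. So both $\Theta$'s are positive, and (i) gives $R=2m$. By $(*)$, $w_\pm=\ell_2$ on some interval $(y,y+\eta)$, where $\ell_2$ is affine, $\ell_2(y)=\ell(y)$ and $\ell_2'>\ell'$. The total slope $s_2$ of $\ell_2$ is positive.

Now let $x<y$ be close to $y$. Then $R=\xi-\ell_2(x)$ and $W(x)=\int_x^y(w-\ell_2)$ are positive. Apply (ii) to $\ell_2$ at a point $y'\in(y+\eta/2,y+\eta)$. Here $A=-s_2(y'-x)$ and $m=W(x)/(y'-x)$, so $y'$ can be chosen with $R\neq2m$. We obtain

$$\nu R^2\ge2s_2W(x)\qquad\text{or}\qquad\nu R\ge s_2\eta/4.$$

Both are impossible if $\nu=0$, so let $\nu>0$. For $x$ close to $y$ the second inequality implies the first. Taking $\xi=w(x)$ gives $-W'\ge(2s_2W/\nu)^{1/2}$ almost everywhere, whence $W(x)\ge s_2(y-x)^2/(2\nu)$. Therefore $\nu R\ge s_2(y-x)$ for every admissible $\xi$.

It follows that $w_-\ge\ell_0$ near $y$, where $\ell_0$ is the line of total slope zero through $(y,w_-(y))$. For this line $A=0$, so (i) gives $R\in\{0,2m\}$. As $\xi$ ranges over an interval, it must be unique. Thus $w_-=w_+$ is continuous to the left of $y$, and $R\ge0$ there, near $y$. If $m$ vanishes at such an $x$, then $R=m=0$ on $(x,y)$. Otherwise the continuous ratio $R/m$ is constant, and the constant must be $2$. In both cases $(*)$ gives an affine piece on the left of total slope $s_1\le0$. This contradicts Step 1.

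*Step 3. We have $w_-=w_+$.*

By Step 2, $w_-$ is locally Lipschitz and differentiable outside a countable set. Each of its tangent lines supports from below in our sense.

Let $\nu>0$ and suppose that $b=w_+(x)-w_-(x)>0$. Let $y\to x$ through points of differentiability. Then $A\to0$, $m$ stays bounded, and $\ell(x)\to w_-(x)$. One of the choices $\xi=w_-(x)+b/2$ and $\xi=w_+(x)$ has $R\ne2m$, and both $\Theta$'s are then at least $\nu b^2/4-o(1)$. This contradicts (i).

Let $\nu=0$. The hypotheses are now also invariant under $w\mapsto-w$, $w_\pm\mapsto-w_\mp$, so $w_+$ is convex by Step 2. If the two functions differ, they differ near some $y$ at which both are differentiable. Let $x\to y$ from the side where $A>0$, always choosing $\xi$ with $R\ne2m$. For the tangent of $w_-$ we have $R\ge-o(1)$, so (i) gives $\langle w\rangle_{y,x}\le w_-(y)+o(1)$. In the same way, (ii) gives $\langle w\rangle_{y,x}\ge w_+(y)-o(1)$. This is a contradiction.

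*Step 4. The function $w=w_\pm$ is affine.*

Let $\ell$ be the tangent at a point $y$ of differentiability, and take $x$ on a side where $A\le0$. By concavity, either $R=m=0$, or $R<0$ and $m<0$. In the second case both $\Theta$'s are positive. So $R=2m$ in either case, and $w$ is affine on that whole side.

Thus $w$ is affine on $(-1,y)$ if $\kappa+\nu w'(y)\ge0$, and on $(y,1)$ if $\kappa+\nu w'(y)\le0$. The total slope is nonincreasing in $y$. Hence $w$ is either affine, or $\nu>0$ and $w$ has a corner of the kind excluded in Step 1. $\square$

Let $\varepsilon(t,\rho)$ be the error of the best uniform affine approximation of $u$ on $[t-\rho,t+\rho]$. Let $\sigma(t,\rho)$ be the slope of that approximation, and put $\delta=|\sigma|\rho+\varepsilon$. The oscillation of $u$ on the interval is at most $2\delta$. By uniform continuity, $\delta\to0$ uniformly for $t$ near $x_0$ as $\rho\to0$.

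**Lemma 3.** *Suppose that $(H_1)$ and $(H_2)$ hold. There are $\Lambda,\rho_0>0$ such that, for $t$ near $x_0$ and $\rho\le\rho_0$, at least one of the following holds, with $\varepsilon$ and $\delta$ taken at $(t,\rho)$:*

$$\varepsilon(t,\rho/2)\le\frac{\varepsilon}{48},\qquad \varepsilon\le\Lambda\delta^2,\qquad \varepsilon\delta^\gamma\le\Lambda\rho^{1+\gamma+\alpha}. \tag{8}$$

*Proof.* Otherwise all three fail with $\Lambda=n$ at some $t_n\in U(x_0,r/2)$ and $\rho_n\to0$. Write

$$u(t_n+\rho_ns)=\text{const}+\sigma_n\rho_ns+\varepsilon_nw_n(s),\qquad|w_n|\le1\ \text{ on }[-1,1].$$

Along a subsequence, $\sigma_n\rho_n/\delta_n\to\kappa$, $\varepsilon_n/\delta_n\to\nu$, and $w_n\to w$ weak-$*$ in $L^\infty$. We may also assume that the graphs of $w_n$ converge in the Hausdorff metric to a compact set. By the intermediate value theorem, its vertical sections are intervals $[w_-(s),w_+(s)]$. The functions $w_\pm$ have the required semicontinuity because the set is closed. Fatou's lemma gives $w_-\le w\le w_+$ almost everywhere.

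We verify (i). Let $\ell$ support from below at $y$. Choose a continuous nondecreasing $\mu$ with $\mu(0)=0$ and $w_-(s)\ge\ell(s)-|s-y|\,\mu(|s-y|)$ near $y$. The $C^1$ function

$$\varphi(s)=\ell(s)-\int_0^{2|s-y|}\mu-(s-y)^2$$

has $\varphi'(y)=\ell'$, and $w_--\varphi$ has a strict local minimum at $y$. So the minimizers $y_n$ of $w_n-\varphi$ over a fixed small closed neighborhood satisfy $y_n\to y$ and $w_n(y_n)\to w_-(y)$. For $s-y_n=O(\delta_n)$ it follows that

$$w_n(s)-w_n(y_n)-\ell'\cdot(s-y_n)\ge\varphi(s)-\varphi(y_n)-\ell'\cdot(s-y_n)=o(\delta_n). \tag{9}$$

Given $x$ and $\xi$, choose $x_n\to x$ with $w_n(x_n)\to\xi$. Apply Lemma 1 to the points $t_n+\rho_nx_n$ and $t_n+\rho_ny_n$, with the line of slope $\sigma_n+\varepsilon_n\ell'/\rho_n$. The quantities of that lemma satisfy

$$A_n/\delta_n\to A,\qquad R_n/\varepsilon_n\to R,\qquad m_n/\varepsilon_n\to m.$$

Also $\delta_n^2=o(\varepsilon_n)$. So (6) and (9) give $\liminf q_j/(\varepsilon_n\delta_n)\ge\Theta_{\theta_j}$. If $R\ne2m$ and both $\Theta$'s are positive, then by (5) the error of the step is at least a positive constant times

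$$\rho_n\varepsilon_n(\varepsilon_n\delta_n)^{k-2}=\rho_n(\varepsilon_n\delta_n^\gamma)^{k-1}\ge n^{k-1}\rho_n^{\,p}.$$

The initial error is at most $2\rho_n$, so this contradicts $(H_2)$. Hence (i) holds. Using maxima instead of minima gives $\limsup q_j/(\varepsilon_n\delta_n)\le\Theta_{\theta_j}$, and (ii) follows in the same way.

By Lemma 2, $w_n$ converges uniformly on $[-\frac12,\frac12]$ to an affine function. Then $\varepsilon(t_n,\rho_n/2)=o(\varepsilon_n)$, although the first inequality in (8) was assumed to fail. $\square$

We can now prove the main scalar result.

**Theorem 1.** *Suppose that $(H_1)$ holds. Then $(H_2)$ and $(H_3)$ are equivalent.*

*Proof.* Assume $(H_3)$. Put $\rho=|x-a|$ and $I=[a-2\rho,a+2\rho]$. Let $b=\max_I|u'|$, and let $\omega$ be the oscillation of $u'$ on $I$. By (4), $\omega b^\gamma\lesssim\rho^\alpha$. Apply Lemma 1 with $\delta=2b\rho$ and with the tangent of $u$ at the Newton point $y$. Then

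$$A=O(b\rho),\qquad R,m=O(\omega\rho),\qquad\langle u-\ell\rangle_{a,z_j}=O(\omega b\rho^2).$$

So $q_j=O(\rho^2b(\omega+\rho b^2))$, and

$$|\Phi(x,a)-a|\lesssim\rho^{2(k-1)}\bigl((\omega+\rho b^2)b^\gamma\bigr)^{k-1}\lesssim\rho^p.$$

Conversely, assume $(H_2)$. Put $e=\varepsilon/\rho$, $d=\delta/\rho=|\sigma|+e$ and $\beta=\alpha/(1+\gamma)$. Let $\rho$ run through the values $2^{-i}\rho_0$. All estimates below are uniform for $t$ near $x_0$. Comparing approximations on nested intervals gives, for $|t'-t|\le\rho/2$,

$$e(t',\rho/2)\le2e(t,\rho),\qquad|\sigma(t',\rho/2)-\sigma(t,\rho)|\le4e(t,\rho). \tag{10}$$

We first show that $d$ is bounded. Since $e\le d$, (8) and (10) imply

$$e(t,\rho/2)\le e/24+C\rho d^2+C\rho^\beta.$$

Hence $Z=|\sigma|+5e$ satisfies

$$Z(t,\rho/2)\le(1+C\rho Z)Z+C\rho^\beta. \tag{11}$$

As $\rho Z\le5\delta\to0$, the factor $1+C\rho Z$ is eventually at most $\sqrt2$. Therefore $Z\lesssim\rho^{-1/2}$, and $\rho Z$ is summable over the dyadic scales. A second use of (11) shows that $Z$, and hence $d$, is bounded.

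Put $\Psi=ed^\gamma$. The second and third alternatives in (8) now both imply $\Psi\lesssim\rho^\alpha$. By (10), $d(t,\rho/2)\le6d$. So in all cases

$$\Psi(t,\rho/2)\le\tfrac14\Psi(t,\rho)+C\rho^\alpha.$$

Since $\alpha\le1$, iteration gives $\Psi\lesssim\rho^\alpha$, and in particular $e\lesssim\rho^\beta$.

By (10), $\sigma(t,\rho)$ converges uniformly to a limit $\sigma(t)$, with error $O(\rho^\beta)$. Then

$$u(t')=u(t)+\sigma(t)(t'-t)+O(|t'-t|^{1+\beta}),$$

so $u'=\sigma$ exists. Finally, (4) and (10) give

$$|V(\sigma(t',\rho/2))-V(\sigma(t,\rho))|\lesssim\Psi(t,\rho)\lesssim\rho^\alpha\qquad(|t'-t|\le\rho/2).$$

Summing over the scales with $t'=t$ gives $|V(u'(t))-V(\sigma(t,\rho))|\lesssim\rho^\alpha$. Using the estimate once more with $\rho\asymp|t'-t|$ gives $|V(u'(t'))-V(u'(t))|\lesssim|t'-t|^\alpha$. In particular $u'$ is continuous, and $(H_3)$ holds. $\square$

The next result requires no uniformity in the root.

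**Proposition 1.** *Let $g$ be $C^1$ with $g'\ne0$ on an open interval $D$.*

(a) *If $\Phi(x,a)-a=O(|x-a|^{3(k-1)})$ as $x\to a$ for each $a\in D$, then $g''$ exists and is locally Lipschitz on a dense open subset of $D$.*

(b) *If $g$ is $C^2$ on no subinterval, then the roots $a$ at which $\Phi(x,a)-a=O(|x-a|^{p'})$ for some $p'>2(k-1)$ form a meagre set.*

*Proof.* Let $K\subset D$ be a compact interval. For large $N$, continuity of $\Phi$ shows that

$$K_{N,p}=\{a\in K:\ |\Phi(x,a)-a|\le N|x-a|^p\text{ whenever }|x-a|\le1/N\}$$

is closed. Theorem 1 applies at each of its interior points.

In case (a), the sets $K_{N,3(k-1)}$ cover $K$. By Baire's theorem, $K$ contains an interval on which $V(g'')$ is Lipschitz. Either $g''$ vanishes identically there, or it stays away from zero on a subinterval, where it is then Lipschitz.

In case (b), the sets $K_{N,(k-1)(2+1/N)}$ have empty interior, and they cover the roots in question that lie in $K$. $\square$

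*Remark 1.* The identities (7) were used only up to errors $O(\delta^2|h|)$ and $O(\delta^3)$. Put $s=1-F'(y)/F'(x)$. Theorem 1 therefore holds for every method

$$z_2=x-W_1(s)\frac{F(x)}{F'(x)},\qquad z_{j+1}=z_j-W_j(s)\frac{F(z_j)}{F'(x)}\quad(2\le j<k)$$

whose weights satisfy $W_1(s)=1+\frac12s+O(s^2)$ and $W_j(s)=1+s+\frac32s^2+O(s^3)$.

**2.2. Systems.** We return to Banach spaces. Suppose

- $(C_1)$ $\dim B_0\ge2$.
- $(C_2)$ $G'(x_0)$ is invertible and $G'$ is Lipschitz near $x_0$.

**Theorem 2.** *Suppose that $(C_1)$ and $(C_2)$ hold, and let $0<\alpha\le1$. Method (2) has $2$-stable order $2k-2+\alpha$ for $G$ at $x_0$ if and only if $G$ is twice Fréchet differentiable near $x_0$ and $G''$ is $\alpha$-Hölder there.*

*Proof.* Let $x,a$ be close to $x_0$. Put $e=x-a$, $h=\|e\|$ and

$$\tau(x,a)=(G'(x)+G'(a))e-2(G(x)-G(a))=O(h^2).$$

This quantity does not change when a quadratic polynomial $P$ is added to $G$. For small $P$, let $J=(G+P)'(a)$. The method is invariant under invertible linear maps of the equations, so we may apply it to

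$$F=J^{-1}\bigl(G+P-(G+P)(a)\bigr).$$

Put

$$\zeta=J^{-1}\tau,\qquad A_1=F'(x)-I,\qquad A_2=F'(y)-I,\qquad N(v)=F(a+v)-v.$$

By $(C_2)$ we have $A_1=O(h)$, $y-a=O(h^2)$, $A_2=O(h^2)$ and $N'(v)=O(\|v\|)$. Since $L-TF'(x)^{-1}=2A_2-A_1^2+O(h^3)$, we obtain

$$z_2-a=T^{-1}(\zeta+A_2e)=\tfrac12\zeta+O(h^3),\qquad I-M=E+O(h^3), \tag{12}$$

where $E=A_2-\frac12A_1^2=O(h^2)$. Now

$$z_{j+1}-a=(I-M)(z_j-a)-MN(z_j-a).$$

This gives $z_3-a=\frac12E\zeta-N(\zeta/2)+O(h^5)=O(h^4)$. In the later substeps the term with $N$ is $O(h^4\|z_j-a\|)$. Hence

$$\Phi(x,a)-a=E^{k-3}\bigl(\tfrac12E\zeta-N(\zeta/2)\bigr)+O(h^{2k-1}). \tag{13}$$

If $G''$ is $\alpha$-Hölder, then $\tau=O(h^{2+\alpha})$, and (13) gives the stated order.

For the converse, fix $x\ne a$. By $(C_1)$ and the Hahn–Banach theorem, there are functionals $\varphi,\chi,\psi$ of norm one with

$$\varphi(e)=0,\qquad\chi(e)=h,\qquad\psi(G'(a)^{-1}\tau)=\|G'(a)^{-1}\tau\|.$$

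Choose $v$ with $\varphi(v)=1$ and $\|v\|\le2$. We construct $P=P_1+P_2+P_3$ using a small constant $\eta>0$, independent of $x$ and $a$.

First, let

$$J=G'(a)\bigl(I\pm\eta\psi(\cdot)v\bigr)^{-1},\qquad P_1(t)=(J-G'(a))(t-a).$$

For one choice of the sign, $|\varphi(\zeta)|\ge\eta\|G'(a)^{-1}\tau\|\gtrsim\|\tau\|$.

Second, let $P_2(t)=\mu\,\chi(t-a)^2Jv$. This leaves $J$ and $\zeta$ unchanged, and it moves $y$ by $\mu h^2v+O(h^3)$. For small $h$ we can therefore choose $|\mu|\le\eta$ so that

$$|\varphi(y-a)|\ge\eta h^2/4,\qquad\bigl|\varphi(y-a)-\tfrac14\varphi(\zeta)\bigr|\ge\eta h^2/4.$$

Third, let $P_3(t)=\lambda\,\varphi(t-a)^2Jv$ with $|\lambda|\le\eta$. This polynomial and its derivative vanish at $a$ and at $x$. So $J$, $\zeta$, $A_1$ and $y$ do not depend on $\lambda$. It adds $2\lambda\varphi(y-a)\varphi(\cdot)v$ to $E$ and $\frac14\lambda\varphi(\zeta)^2v$ to $N(\zeta/2)$. The main term of (13) is thus a polynomial in $\lambda$ of degree at most $k-2$, and its coefficient of $\lambda^{k-2}$ is

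$$\bigl(2\varphi(y-a)\bigr)^{k-3}\bigl(\varphi(y-a)-\tfrac14\varphi(\zeta)\bigr)\varphi(\zeta)\,v.$$

This vector has norm $\gtrsim h^{2k-4}\|\tau\|$. By stability and (13), the polynomial is $O(h^{2k-2+\alpha})$ on $[-\eta,\eta]$, and hence so are its coefficients. We conclude that

$$\|\tau(x,a)\|\lesssim\|x-a\|^{2+\alpha}. \tag{14}$$

It remains to deduce smoothness from (14). For any three points,

$$\begin{aligned}S(x_1,x_2,x_3)&:=\tau(x_1,x_2)+\tau(x_2,x_3)+\tau(x_3,x_1)\\&=G'(x_1)(x_3-x_2)+G'(x_2)(x_1-x_3)+G'(x_3)(x_2-x_1).\end{aligned}$$

Consequently, for small vectors $e$ and $v$,

$$S(x-e,x,x+v)-S(x,x+e,x+v)=\bigl(G'(x+e)-2G'(x)+G'(x-e)\bigr)v.$$

Taking all $v$ with $\|v\|=\|e\|$ and using (14), we find

$$\|G'(x+e)-2G'(x)+G'(x-e)\|\lesssim\|e\|^{1+\alpha}. \tag{15}$$

By (15) and a geometric series, the limit $H(x)e=\lim_i2^i\bigl(G'(x+2^{-i}e)-G'(x)\bigr)$ exists, and

$$\|G'(x+e)-G'(x)-H(x)e\|\lesssim\|e\|^{1+\alpha}. \tag{16}$$

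The mixed difference $G'(x+e+v)-G'(x+e)-G'(x+v)+G'(x)$ is the difference of two second differences centered at $x+(e+v)/2$. So (15) shows that $H(x)$ is additive. It is bounded by $(C_2)$, hence linear, and (16) gives $H=G''$. Finally, expand the same mixed difference by (16) at $x$ and at $x+e$, with $\|v\|=\|e\|$. This gives $\|H(x+e)-H(x)\|\lesssim\|e\|^\alpha$. $\square$

**2.3. Optimal methods.** Let $n\ge2$. We consider scalar methods, applied to an equation $F=0$, under the following conditions.

- $(O_1)$ The method sets $t_0=t_1=x$ and reads $F(x)$ and $F'(x)$. For $j=2,\dots,n$ it computes $t_j$ from $x$ and the values read so far, and it reads $F(t_j)$ if $j<n$. The output is $t_n$. The rules are deterministic and otherwise arbitrary, except that $|t_j-x|\le K|F(x)/F'(x)|$ for a constant $K$.
- $(O_2)$ The method has $n$-stable order $2^{n-1}$ at $x_0$ for every polynomial $Q$ of degree at most $n$ with $Q'(x_0)\ne0$.

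*Remark 2.* No higher order can be guaranteed with $n$ evaluations of $F$ and $F'$ [5]. Newton's method, Ostrowski's method and the inverse interpolation methods of Kung and Traub [11] that use $F'(x)$ satisfy both conditions. For them the bound in $(O_1)$ holds near a simple root of a smooth function, and it can be imposed elsewhere by truncation.

For a run of the method with root $a$, put $h=|x-a|$ and $\omega_j(t)=\prod_{i<j}(t-t_i)$.

**Lemma 4.** *Suppose that $(H_1)$ and $(O_1)$ hold and that the method has $n$-stable order $2^{n-1}$ for $g$ at $x_0$. Then, for all sufficiently small $P$ of degree at most $n$ and all $x,a$ close to $x_0$, the run on $F=g+P-(g+P)(a)$ satisfies*

$$|\omega_j(a)|\lesssim h^{2^{j-1}},\qquad j=2,\dots,n+1. \tag{17}$$

*Proof.* Let $2\le j\le n$ and $0\le\lambda\le\lambda_0$, where $\lambda_0$ is a small constant. Replacing $F$ by $F+\lambda\omega_j$ does not change $t_0,\dots,t_j$. Within $O(h)$ of $x$ we have $\omega_j=O(h^2)$ and $\omega_j'=O(h)$. So the new function has a root $a_\lambda$, continuous in $\lambda$, with

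$$|a_\lambda-a|\asymp\lambda|\omega_j(a)|,\qquad|x-a_\lambda|\asymp h. \tag{18}$$

For $j=n$, both $a$ and $a_{\lambda_0}$ are within $O(h^{2^{n-1}})$ of $t_n$. This proves (17) for $j=n$. Multiplying by $|a-t_n|$ proves it for $j=n+1$.

We continue by downward induction, decreasing the neighborhood of $x_0$ and the bound on $P$ at each stage. Let $j<n$, and let $I$ be the interval between $a$ and $a_{\lambda_0}$. Applying (17) with index $j+1$ to the perturbed functions gives $\max_I|\omega_{j+1}|\lesssim h^{2^j}$. For polynomials of bounded degree, the maximum norm of a product on an interval is at least a constant times the product of the maximum norms, by compactness and scaling. Hence

$$h^{2^j}\gtrsim\max_I|t-t_j|\cdot\max_I|\omega_j|\gtrsim|I|\,|\omega_j(a)|\asymp|\omega_j(a)|^2.\qquad\square$$

**Theorem 3.** *Suppose that $(H_1)$, $(O_1)$ and $(O_2)$ hold. The method has $n$-stable order $2^{n-1}$ for $g$ at $x_0$ if and only if $g^{(n-1)}$ exists and is Lipschitz near $x_0$.*

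*Proof.* The interpolating polynomials $Q$ below have bounded coefficients, and $|Q'(x_0)|$ is bounded below because $Q'(x)=F'(x)$. By $(O_2)$ and compactness, the order estimate and Lemma 4 hold for all of them with common constants. Each has a root $a'$ with $|x-a'|\asymp h$.

Suppose first that $g\in C^{n-1,1}$. Let $Q$ be the Hermite interpolant of $F$ at $t_0,\dots,t_{n-1}$. The runs on $F$ and $Q$ coincide, so $|t_n-a'|\lesssim h^{2^{n-1}}$. The interpolation error formula and (17) for $Q$ give

$$|a-a'|\asymp|F(a')|\lesssim|\omega_n(a')|\lesssim h^{2^{n-1}}.$$

This proves the stable order.

Conversely, assume the stable order. We prove by induction on $j=2,\dots,n$ that $g\in C^{j-1,1}$ near $x_0$. At stage $j$ we know that $g\in C^1\cap C^{j-2,1}$. Fix $x\ne a$ close to $x_0$.

*Step 1. Separating the nodes.* We construct a small perturbation $F$ of $g-g(a)$, with a root $\tilde a=a+O(h^2)$, whose run satisfies

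$$|t_i-\tilde a|\asymp h^{2^{i-1}},\qquad 2\le i<j. \tag{19}$$

Start from $F=g-g(a)$, and suppose that (19) has been arranged for the indices below $i$. Then $|\omega_i(\tilde a)|\asymp h^{2^{i-1}}$. By (18), adding $\lambda_0\omega_i$ moves the root by $\asymp h^{2^{i-1}}$ and leaves $t_0,\dots,t_i$ fixed. So the lower bound in (19) for the index $i$ holds either before or after this addition, and we keep the corresponding function. For small $h$ the earlier relations persist. The upper bound then follows from (17).

*Step 2. Bounding a divided difference.* Let $Q$ interpolate $F$ at $t_0,\dots,t_{j-1}$. Its coefficients are bounded by the induction hypothesis. The runs on $F$ and $Q$ produce the same $t_0,\dots,t_j$. For $i<j$,

$$|t_i-a'|\asymp|Q(t_i)|=|F(t_i)|\asymp|t_i-\tilde a|.$$

So $|\omega_j(a')|\asymp|\omega_j(\tilde a)|\asymp h^{2^{j-1}}$. Now (17) with index $j+1$, applied to both runs, places $a'$ and $\tilde a$ within $O(h^{2^{j-1}})$ of $t_j$. Hence

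$$|F(\tilde a)-Q(\tilde a)|=|Q(\tilde a)|\lesssim|\omega_j(\tilde a)|.$$

The polynomial $F-g$ has bounded divided differences, so

$$g[x,x,t_2,\dots,t_{j-1},\tilde a]=O(1). \tag{20}$$

*Step 3. Gaining a derivative.* Put $\psi(t)=g[x,x,t]$ for $t\ne x$. We claim that

$$\psi^{(j-2)}(a)=O(1). \tag{21}$$

For $j=2$ this is (20), since $\tilde a=a$. For $j\ge3$, (19), (20) and the mean value theorem for divided differences bound $\psi^{(j-2)}$ at a point within $O(h^2)$ of $a$.

Let $\hat g$ be $g$ minus its Taylor polynomial of degree $j-2$ at $x$. Then $\psi^{(j-2)}$ is the derivative of order $j-2$ of $\hat g(t)/(t-x)^2$. For $|t-a|\le h/2$ and $0\le i\le j-1$ we have $|\hat g^{(i)}(t)|\lesssim h^{j-1-i}$ almost everywhere. By Leibniz's rule, $\psi^{(j-2)}$ is Lipschitz there with constant $O(h^{-2})$. This proves (21).

The bound (21) is uniform in $x\ne a$. Take an interval of length $\rho$ with endpoint $x$. On it, $\psi$ differs by $O(\rho^{j-2})$ from a polynomial of degree at most $j-3$ (the zero polynomial if $j=2$). Since

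$$g(t)=g(x)+g'(x)(t-x)+(t-x)^2\psi(t),$$

$g$ differs there by $O(\rho^j)$ from a polynomial of degree at most $j-1$. The $j$-th differences of $g$ with step $\rho$ are therefore $O(\rho^j)$. Dividing by $\rho^j$ and letting $\rho\to0$ shows that the distributional derivative $g^{(j)}$ is bounded. Hence $g\in C^{j-1,1}$, and the induction is complete. $\square$

*Remark 3.* A high order alone does not force smoothness, since $m$ Newton steps have order $2^m$ on $C^{1,1}$ at the cost of $2m$ evaluations. Theorem 3 shows that a method of type $(O_1)$–$(O_2)$ reaches the same stable order with $m+1$ evaluations precisely on $C^{m,1}$. Each evaluation saved costs one derivative.

## 3. NUMERICAL RESULTS

The following examples show that the statements are sharp. All values are obtained by exact calculation.

**Example 1.** Let $g(t)=t+|t|^s$ with $2<s<3$, and $x_0=0$. Then $V(g'')$ is a multiple of $|t|^{(s-2)(1+\gamma)}$. By Theorem 1, the largest uniform order not exceeding $3(k-1)$ is

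$$\min\{3(k-1),\ 2(k-1)+(2k-3)(s-2)\}.$$

The full order is attained exactly when $s\ge2+\frac{k-1}{2k-3}$. So it does not force a bounded third derivative, and the Hölder exponent $(k-1)/(2k-3)$ for $g''$ cannot be improved.

TABLE 1. Results for Example 1

| $k$ | Full order | Least $s$ giving the full order | Uniform order for $s=5/2$ |
|---|---|---|---|
| 3 | 6 | $8/3$ | $11/2$ |
| 4 | 9 | $13/5$ | $17/2$ |
| 5 | 12 | $18/7$ | $23/2$ |

**Example 2.** Let $\Omega\subset\mathbb R$ be a measurable set such that both $\Omega$ and its complement have positive measure in every interval. Define $g$ on $(-1,1)$ by $g'(t)=2+\int_0^t\mathbf 1_\Omega$. Then $g'$ is Lipschitz, and (13), whose proof does not use $(C_1)$, gives the order $2(k-1)$. But $g$ is $C^2$ on no interval. By Proposition 1, the order exceeds $2(k-1)$ only at a meagre set of roots.

**Example 3.** Let $G(s,t)=(s,\ t+f(s))$, where $f$ is any $C^1$ function. The matrices $2T^{-1}$ and $M$ are lower triangular with unit diagonal. So the first component of $z_2$ is exact, and $z_3=a$. The method has every uniform order, however rough $f'$ is. Thus stable order cannot be replaced by uniform order in Theorem 2.

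**Example 4.** Consider the third test problem of [2],

$$G_i(x)=x_ix_{i+1}-1,\qquad i\in\mathbb Z/99\mathbb Z,\qquad a=(1,\dots,1)^T.$$

Put $v\circ w=G'(a)^{-1}G''(v,w)$ and $Q_ev=(e\circ e)\circ v-e\circ(e\circ v)$. Here $\tau=0$, $A_1v=e\circ v$ and $y-a=\frac12e\circ e+O(h^3)$. So (12) gives $z_2-a=\frac14e\circ(e\circ e)+O(h^4)$ and $I-M=\frac12Q_e+O(h^3)$. Therefore

$$\Phi(a+e,a)-a=2^{-k}Q_e^{\,k-2}\bigl(e\circ(e\circ e)\bigr)+O(h^{2k}).$$

We write vectors of period three by their first three entries. For $e=(2,0,1)$,

$$e\circ e=(2,-2,2),\qquad e\circ(e\circ e)=(2,-6,4),$$

$$Q_e(2,-6,4)=6\,(1,1,-2),\qquad Q_e(1,1,-2)=-3\,(1,1,-2).$$

Starting from $a+se$, the error is

$$6(-3)^{k-3}2^{-k}s^{2k-1}(1,1,-2)+O(s^{2k}).$$

The one-step order is exactly $2k-1$, the largest value in Theorem 2. The experiment in [2] starts from a constant vector, on which this system reduces to one scalar equation.

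## 4. CONCLUSIONS

For scalar $C^1$ equations with nonvanishing derivative, we found the exact class of functions on which method (2) has each uniform order in $(2(k-1),3(k-1)]$. Seven derivatives are not needed, since a Lipschitz second derivative suffices. On the other hand, every uniform order above $2(k-1)$ forces a Hölder continuous second derivative. For systems with an invertible Lipschitz derivative, and for the optimal scalar methods of Section 2.3, the stable orders considered are equivalent to membership in $C^{2,\alpha}$ and $C^{n-1,1}$, respectively.

We have not proved a converse theorem for arbitrary multi-step methods. It also remains open whether the Lipschitz assumption can be removed from Theorem 2, and what Theorem 3 becomes when only the right-hand side varies.
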